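# Byzantine Community Consensus: How Many Equivocating Agents Can the Median Withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a community in an undirected network running the Median Consensus Algorithm. Each member has at most $k$ edges leaving the community, placed in the worst way. At most $f$ members are Byzantine and may send different values to different neighbors. We determine all pairs $(k,f)$ for which some community is guaranteed to reach resilient consensus. For $k\ge3$ there is no such community, even without faults. For $k=2$ the largest possible $f$ is $0$, and for $k=1$ it is $1$. For $k=0$ every $f$ is possible, although three Byzantine agents defeat every complete graph. We construct graphs on $2^{O(f^3)}$ agents that withstand $f$ Byzantine agents, and show that no graph on $n$ agents withstands $\sqrt{3n\ln(2n)}$ of them.

Keywords: Consensus, Byzantine Agents, MCA, Communities, Excess Robustness

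## I. Introduction

This work determines how many Byzantine agents a community can withstand when its members run the Median Consensus Algorithm (MCA) on an undirected network.

The MCA of Zhang and Sundaram [2] is attractive because an agent needs to know neither the network nor the number of faults. Gava, Vékássy, Cavorsi, Gil and Mallmann-Trenn [1] use it for *community consensus*, in which a subset of agents must agree among themselves despite $f$ faulty members and $k$ external edges per member. They give a sufficient condition on the induced sub-graph. We ask for which $k$ and $f$ such a guarantee can hold on any graph at all.

Cliques meet the condition of [1] with $k\le 2$ and $f$ close to half the community. However, a Byzantine agent may *equivocate*, that is, tell different neighbors different things. Three equivocating agents can keep the two halves of an arbitrarily large clique apart forever. It is therefore not clear that any undirected graph withstands more than a handful of them. The answer is the following.

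| External edges per agent | $0$ | $1$ | $2$ | $\ge 3$ |
|---|---|---|---|---|
| Byzantine agents the best community withstands | unbounded | $1$ | $0$ | fails without faults |

The first entry is the main contribution. The next two follow from a short extremal argument, and the last from a theorem of Stiebitz [6].

Section II reviews earlier work and Section III recalls the algorithm. Section IV formulates the problem, and Section V states and proves the results. Section VI gives examples and Section VII concludes.

## II. Related Literature

Approximate agreement with Byzantine agents goes back to Dolev et al. [3]. Vaidya, Tseng and Liang [4] and LeBlanc et al. [5] characterize the networks on which it can be reached by discarding extreme values. Their algorithms are tuned to a known bound on the number of faults. The MCA needs no such bound. Zhang and Sundaram [2] analyze it through *excess robustness*, and observe that its sensitivity varies greatly with the fault model. To our knowledge, neither [1], [2] nor later work determines which numbers of equivocating agents are attainable on undirected graphs.

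The underlying combinatorics is that of *internal partitions*, in which every vertex has at least half of its neighbors on its own side [8]. Bärnkopf, Nagy and Paulovics [9] show that a 5-regular graph has two sets with this property that share at most $n/4+1$ vertices. Lin and Zeng [10] obtain disjoint sets in large 5-regular and 8-regular graphs. Shapko et al. [11] use blow-ups, as we do, to build regular graphs with no internal partition. Byzantine tolerance asks for more than the absence of two disjoint sets, since it requires every overlap to be large. We show that an overlap of at most two is always available for weak majorities, whereas strict majorities can force an arbitrarily large one.

Two of our tools are borrowed. Proposition 1 adapts the standard convergence argument of [2], [4], [5]. Proposition 2 uses extremal partitions as in Stiebitz [6] and Kaneko [7], with a case distinction modeled on the bivalence argument of Fischer, Lynch and Paterson [12].

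## III. Background: Robustness

### A. The MCA

Fix $\alpha\in(0,1)$. In each round, a legitimate agent $u$ receives one value from each neighbor and sets
$$\xi_u(t+1)=\alpha\,\xi_u(t)+(1-\alpha)M_u(t),$$
where $M_u(t)$ is the median of the received values. As in [1], the median of an even number of values is the mean of the two middle ones.

### B. Excess

All graphs are finite, simple and undirected, and have no isolated agents. In a graph $H=(V,E)$ with $n$ agents, $\mathcal N_u$ is the neighborhood of $u$, $d_u$ is its degree, and $d_{min}$ is the minimum degree. The *excess* of $u$ with respect to $S\subseteq V$ is
$$e_S(u)=|\mathcal N_u\setminus S|-|\mathcal N_u\cap S|.$$
We call a nonempty set $S$ *$k$-stable* if $e_S(u)<k$ for all $u\in S$. A graph is *$k$-excess robust* if it has no two disjoint $k$-stable sets.

In [1], $H$ is a *$(k,f)$-community* if $d_{min}\ge 2f+k+1$ and the following holds for any two disjoint nonempty sets: the agents with excess at least $k$ with respect to their own set either number more than $f$ or include all of one set.

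## IV. Problem Formulation

### A. Fault Model

The community $H$ is an induced sub-graph of a network $G$. Edges from $H$ to the rest of $G$ are *external*. Legitimate agents run the MCA in $G$. A Byzantine agent sends an arbitrary value to each neighbor in each round, and these values need not coincide.

The legitimate agents of $H$ reach *Resilient Asymptotic Consensus* (RAC) if their values stay in the convex hull of their initial values (safety) and converge to a common limit (agreement).

### B. Tolerant Communities

**Definition 1.** A graph $H$ is *$(k,f)$-tolerant* if its legitimate agents reach RAC, for all initial values and all Byzantine behaviors, in every network $G$ in which each agent of $H$ has at most $k$ external edges and at most $f$ agents of $H$ are Byzantine.

For $k=0$ this is global consensus in $H$ with at most $f$ Byzantine agents in total. Degrees and excesses are always computed in $H$.

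**Definition 2.** A *$(k,f)$-split* of $H$ is a triple $(X,Y,F)$ of disjoint sets of agents, with $X,Y\neq\emptyset$ and $|F|\le f$, such that $e_{X\cup F}(u)<k$ for all $u\in X$ and $e_{Y\cup F}(u)<k$ for all $u\in Y$.

## V. Theoretical Results

We state the results first, then outline and give the proofs.

**Theorem 1.** *Let $k,f\ge0$ be integers. A $(k,f)$-tolerant graph exists if and only if*

1. *$k=0$, or*
2. *$k=1$ and $f\le1$, or*
3. *$k=2$ and $f=0$.*

*In all other cases, every graph can be made to fail with all agents outside it legitimate.*

**Theorem 2.** *For every $f\ge1$ there is a $(0,f)$-tolerant graph with $2^{O(f^3)}$ agents. Conversely, a $(0,f)$-tolerant graph with $n$ agents satisfies $f<\sqrt{3n\ln(2n)}$, and if $f\geq2$ it has an agent of even degree.*

**Remark 1.** The faulty agents of [1] are called Byzantine, but the notation there gives each of them one value per round. Theorem 1 shows that the sufficient condition of [1] does not extend to equivocation (see Example 1). It does not contradict the single-value reading.

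**Remark 2.** The proof for $k\ge3$ involves no faults and shows that no $(k,f)$-community exists for $k\ge3$.

### A. Proof Idea

Tolerance amounts to a degree bound and the absence of splits (Proposition 1). For $k\ge1$, moving an agent of excess at least $k$ across a partition strictly shrinks the cut. An extremal partition then yields a split (Proposition 2).

For $k=0$ this argument fails at ties, and our construction exploits them. Its backbone is a long path of large groups of agents. Two anchors force $X$ to be present at one end and $Y$ at the other. To every dyadic interval of the path we attach a switch built from exact ties. The switch prevents $X$ and $Y$ from meeting in the middle of its interval. The adversary can push the meeting point into one half, but only by placing a Byzantine agent in or next to the other half. It runs out of agents before the intervals run out.

### B. Formal Analysis

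**Proposition 1.** *$H$ is $(k,f)$-tolerant if and only if $d_{min}\ge2f+k+1$ and $H$ has no $(k,f)$-split. If either condition fails, RAC fails in a network whose agents outside $H$ are all legitimate.*

*Proof.* **Necessity.** Add two cliques of $kn+4$ legitimate agents, holding $0$ and $1$ respectively. Each of their agents will get at most one edge to $H$, so their values never change.

Suppose $d_u\le2f+k$. Start all legitimate agents of $H$ at $0$. Join $u$ to $k$ agents of the upper clique, and let $\min(f,d_u)$ of its neighbors in $H$ be Byzantine and send $1$. At least half of the values that $u$ receives equal $1$, so safety fails.

Suppose $(X,Y,F)$ is a split. Start $X$ at $1$ and $Y$ at $0$. Join each agent of $X$ to $k$ agents of the upper clique, and each agent of $Y$ to $k$ agents of the lower one. Let $F$ send $1$ to $X$ and $0$ to $Y$. Every agent of $X\cup Y$ receives its own value from a strict majority of its neighbors in every round, so agreement fails.

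**Sufficiency.** Let $F$ be the set of Byzantine agents in $H$. A legitimate agent of $H$ has at least $f+k+1$ legitimate neighbors in $H$ and at most $f+k$ other neighbors. Its middle values therefore lie in the range of the legitimate values in $H$. These ranges are thus nested over time, which gives safety.

Fix a time $t$ at which the range is not a point, and rescale it to $[0,1]$. Put $\theta=\min\{\alpha,(1-\alpha)/2\}$. Among the legitimate agents of $H$, let
$$X_s=\{u:\xi_u(t+s)>1-\theta^s/2\},\qquad Y_s=\{u:\xi_u(t+s)<\theta^s/2\}.$$
These sets are disjoint. Since $\theta\le\alpha$, we have $X_{s+1}\subseteq X_s$ and $Y_{s+1}\subseteq Y_s$.

Suppose both are nonempty. As $(X_s,Y_s,F)$ is not a split, we may assume by symmetry that some $u\in X_s$ has $e_{X_s\cup F}(u)\ge k$. At least half of the values it receives in $G$ are then at most $1-\theta^s/2$. Its median is at most $1-\theta^s/4$, so $u\notin X_{s+1}$.

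Hence $X_n$ or $Y_n$ is empty. The length of the range is multiplied by at most $1-\theta^n/2$ every $n$ rounds, which gives agreement. ∎

**Proposition 2.** *Every graph has two $1$-stable sets sharing at most two agents, and two $2$-stable sets sharing at most one agent.*

*Proof.* Fix $k\in\{1,2\}$ and write "stable" for "$k$-stable". The set $V$ is stable. Call a partition $(A,B)$ of $V$ *open* if neither part contains a stable set.

Suppose no partition is open. Take an inclusion-minimal stable set $C$ and $v\in C$. Since $C-v$ contains no stable set, its complement contains one. This set meets $C$ in at most $v$.

Otherwise, take an open partition $(A,B)$ with the fewest crossing edges. Both parts are nonempty and neither is stable, so there are $u\in A$ and $v\in B$ with $e_A(u),e_B(v)\ge k$. Moving $u$ to $B$ shrinks the cut, so the new partition is not open, and $B+u$ contains a stable set $C_u$. Likewise $A+v$ contains a stable set $C_v$. Now $C_u\cap C_v\subseteq\{u,v\}$, which settles $k=1$.

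For $k=2$, exchanging $u$ and $v$ shrinks the cut by at least $2+2-2>0$. So $A-u+v$ or $B-v+u$ contains a stable set. In the first case it meets $C_u$ in at most $v$. In the second it meets $C_v$ in at most $u$. ∎

### C. The Construction

Fix $f\ge1$ and put
$$L=2f+2,\qquad D=3f+1,\qquad Z=2^D,\qquad r=f+1.$$
We first build a graph whose nodes, called *classes*, have positive weights $m(v)$. For a set $S$ of classes, $m(S)$ is the total weight, and $\Gamma(v)$ is the set of classes adjacent to $v$. We say that $v$ *follows* $S\subseteq\Gamma(v)$ if $m(S)>m(\Gamma(v)\setminus S)$. Three powers of two, $N$, $\Lambda$ and $\varepsilon$, are chosen below, in this order.

**Backbone.** Take a path $h_{-L},\dots,h_{Z+3}$ with $m(h_j)=\min(1,2^j)$.

**Switches.** Halve $\{1,\dots,Z\}$ repeatedly. An interval $I$ obtained after $i$ halvings, $0\le i<D$, has *level* $i$, a left half $I^-$ and a right half $I^+$. Its *switch* consists of the following classes.

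- For each $j\in I$, there are $N$ complete binary trees of depth $r$ whose roots are adjacent to $h_j$. They are *left trees* if $j\in I^-$ and *right trees* if $j\in I^+$.
- For each pair of a left and a right tree of $I$, there is a *link* adjacent to one leaf of each.

We regard $h_j$ as the parent of the roots at $j$, and a link as a child, at depth $r+1$, of both its leaves. We require the following wiring property.

> **(W)** Given at most $f$ right trees of $I$, one leaf in each, and $j\in I^-$, there are $f+1$ left trees of $I$ at $j$ whose links to these right trees end at the given leaves. The same holds with left and right exchanged.

To obtain it, choose the two ends of every link independently and uniformly. There are at most $Z^2(ZN2^r)^f$ requirements. By dividing the $N$ trees at $j$ into $f+1$ groups, we see that each requirement fails with probability at most
$$(f+1)\exp\!\big(-2^{-rf}\lfloor N/(f+1)\rfloor\big).$$
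So (W) can be met with $N=2^{O(f^2)}$.

Put $\varepsilon_i=\varepsilon(4N)^{-i}$. In a switch of level $i$, a class at depth $\rho$ has weight $\varepsilon_i2^\rho$ if $\rho$ is even, and $2^{\rho+1}$ if $\rho$ is odd. Switch classes of even depth are called *light*. For every tree class $v$, each child of $v$ weighs four times as much as the parent of $v$.

**Biases.** For each switch class $v$, and for $v=h_j$ with $1\le j\le Z$, define two sets of neighbors.

| $v$ | $P(v)$ | $Q(v)$ |
|---|---|---|
| in a left tree | its parent | its children |
| a link | its left leaf | its right leaf |
| in a right tree | its children | its parent |
| $h_j$ | all left roots at $j$ | all right roots at $j$ |

Join $v$ to two new classes $a_v$ and $b_v$, its *biases*, with
$$m(a_v)=m(P(v))+2m(Q(v)),\qquad m(b_v)=2m(P(v))+m(Q(v)).$$
The weights of the biases of light classes do not depend on $\varepsilon$. The weights of all other biases are proportional to $\varepsilon$. Choose $\Lambda$ larger than $2^{r+2}$ plus the total weight of the biases of light classes.

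**Anchors.** An *anchor* with parameter $g$, on a set $S$ of backbone classes, consists of $q=\Lambda/g$ pairs $p_\ell,w_\ell$ and one *hub*. Their weights are $g/q$, $g$ and $g/(2q)$ respectively. Each $p_\ell$ is adjacent to $w_\ell$ and to all of $S$. The hub is adjacent to every $w_\ell$. We add two anchors.

- The first has $S=\{h_{-L}\}$ and $g=2^{-L-1}$. Its hub, whose weight we call $\gamma$, is also joined to $h_{Z+1}$ and $h_{Z+2}$.
- The second has $S=\{h_{Z+1},h_{Z+3}\}$ and $g=\gamma/2$.

Join $a_v$ to the first hub if $v$ is light, and to all $w_\ell$ of the first anchor otherwise. Join $b_v$ to the second anchor in the same way. Let $\mathcal A$ consist of the first anchor and all $a_v$, and $\mathcal B$ of the second anchor and all $b_v$.

Choose $\varepsilon$ so small that all weights proportional to $\varepsilon$ sum to less than the weight of either hub. Comparing weights gives the following relations.

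- For $j\le0$, $h_j$ follows $h_{j+1}$. Also $h_{Z+3}$ follows $h_{Z+2}$.
- In each anchor, $p_\ell$ follows $S$, $w_\ell$ follows $p_\ell$, and the hub follows $\{w_1,\dots,w_q\}$.
- Each bias follows its neighbors in its anchor.
- Each switch class $v$ follows $\{a_v,b_v\}$.

**The graph $H_f$.** Every weight is an integer multiple of $\mu=\varepsilon_{D-1}$. Replace each class $v$ by an independent set of $10f\,m(v)/\mu$ agents. Join two agents whenever their classes are adjacent. Then $d_{min}\ge10f$.

The number of classes, their weights, $\Lambda$ and $1/\varepsilon$ can all be taken at most $2^{O(f^2)}$. Hence $1/\mu=2^{O(f^3)}$, and $H_f$ has $2^{O(f^3)}$ agents.

### D. Analysis of the Construction

**Proposition 3.** *$H_f$ has no $(0,f)$-split.*

Throughout this subsection, suppose that $(X,Y,F)$ is such a split. Give each agent weight $\mu/(10f)$, so that $F$ weighs at most $\beta=\mu/10$. For a set $S$ of classes, let $x(S)$ and $y(S)$ be the weights of $X\cup F$ and $Y\cup F$ inside $S$. Then
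$$x(S)+y(S)\le m(S)+\beta. \tag{1}$$
A class *meets* a set of agents if it contains one of them, and *avoids* it otherwise. It is *mixed* if it meets both $X$ and $Y$. If all classes of $S$ avoid $X$, then $x(S)\le\beta$. By Definition 2,
$$v\text{ meets }X\ \Longrightarrow\ x(\Gamma(v))>m(\Gamma(v))/2, \tag{2}$$
and likewise for $Y$.

For $1\le j\le Z+2$, let $\Gamma_j$ be the set of neighbors of $h_j$ off the backbone. We say that $h_j$ *resists* $X$ if $x(\Gamma_j)\le m(\Gamma_j)/2-\beta$. As weights are multiples of $\mu$, this holds whenever the classes avoiding $X$ carry more than half the weight of $\Gamma_j$. We use three rules, each also valid with $X$ and $Y$ exchanged.

**(R1)** *If $v$ follows $S$ and $S$ avoids $X$, then $v$ avoids $X$.* Indeed, $x(\Gamma(v))\le\beta+(m(\Gamma(v))-\mu)/2$, which is incompatible with (2).

**(R2)** *If $v$ is mixed, then some adjacent class meets $F$, and no adjacent class avoids $X\cup Y$.* Indeed, (2) gives $x(\Gamma(v))+y(\Gamma(v))>m(\Gamma(v))$. If no adjacent class met $F$, the left side would be at most $m(\Gamma(v))$. If one avoided $X\cup Y$, it would be at most $m(\Gamma(v))-\mu+2\beta$.

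**(R3)** *If $h_j$ resists $X$ and meets $X$, then $h_{j-1}$ and $h_{j+1}$ meet $X$.* Indeed, (2) gives $x(h_{j-1})+x(h_{j+1})>1+\beta$, and each term is at most $1$.

**Lemma 1 (Anchors).** *After possibly exchanging $X$ and $Y$, $\mathcal A$ avoids $Y$, $\mathcal B$ avoids $X$, $h_1$ meets $X$, and $h_Z$ meets $Y$.*

*Proof.* We first show, for $W\in\{X,Y\}$:

$(\ast)$ If $\mathcal A$ and $\mathcal B$ both avoid $W$, then all of $h_1,\dots,h_{Z+2}$ meet $W$.

In this situation all switch classes avoid $W$ by (R1), so $h_1,\dots,h_{Z+2}$ resist $W$. Since $W$ is nonempty, some backbone class meets it. By (R1), one of $h_1,\dots,h_{Z+2}$ does, and by (R3) all of them do.

The $2f+1$ classes $h_{-L+1},\dots,h_{-1}$ have only backbone neighbors. Each agent of $F$ is adjacent to at most two of them, so by (R2) one of them is not mixed. Name the sets so that it avoids $Y$. By (R1), $h_{-L}$ and then $\mathcal A$ avoid $Y$. The first hub has weight $\gamma$, while the classes $p_\ell$ of the second anchor weigh $\gamma/2$ in total. So $h_{Z+1}$ and $h_{Z+2}$ resist $Y$.

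If $h_{Z+2}$ avoided $Y$, so would $h_{Z+1}$ by (R3), and then $h_{Z+3}$ and $\mathcal B$ by (R1). This contradicts $(\ast)$. So $h_{Z+2}$ meets $Y$, and by (R3) so do $h_{Z+1}$ and $h_Z$.

Let $S=\{h_{Z+1},h_{Z+3}\}$. Applying (2) to $h_{Z+2}$ gives $y(S)>1+\gamma/2-\beta$. By (1), $x(S)<1-\gamma/2+2\beta$. Each $p_\ell$ of the second anchor therefore satisfies
$$x(\Gamma(p_\ell))<1+2\beta<1+\gamma/4=m(\Gamma(p_\ell))/2,$$
because $\gamma/2\ge\mu$. So every such $p_\ell$ avoids $X$, and by (R1) so does $\mathcal B$.

Finally, if $h_1$ avoided $X$, then so would $h_0,\dots,h_{-L}$ and $\mathcal A$, contradicting $(\ast)$. ∎

From now on, every statement has a *mirror image* with the same proof. It is obtained by exchanging $X$ with $Y$, left with right, $P$ with $Q$, and $a_v$ with $b_v$.

Let $v$ be a switch class, with $P=P(v)$ and $Q=Q(v)$. Then $m(\Gamma(v))/2=2m(P)+2m(Q)$. Using $x(a_v)\le m(a_v)$ in (2) gives
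$$v\text{ meets }X\ \Longrightarrow\ x(Q)+x(b_v)>m(P)-x(P). \tag{3}$$
Call $v$ *clean* if $v$, $a_v$ and $b_v$ avoid $F$. At most $f$ switch classes are not clean. Call a class *dead* if it avoids $X\cup F$. Since $b_v$ avoids $X$, (3) has two consequences.

**(S1)** *If $v$ is clean and all classes of $Q(v)$ are dead, then $v$ is dead.*

**(S2)** *If a class of a right tree meets $X$, then each of its children $z$ has $x(z)>\frac34m(z)-\beta$. In particular, $z$ meets $X$.* Here we used $m(Q)=m(z)/4$.

Call an interval $I$ *$X$-locked* if, in some right tree of its switch, all leaves meet $X$. Call it *$Y$-locked* if, in some left tree, all leaves meet $Y$.

**Lemma 2 (Switches).** *The following statements, and their mirror images, hold in the switch of every interval $I$.*

*(a) $I$ is not both $X$-locked and $Y$-locked.*

*(b) If $I$ is not $X$-locked, then all right roots avoid $X$, and at each $j\in I^-$ some left root avoids $X$.*

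*(c) If $I$ is $X$-locked, then for some $j\in I^+$ either $h_j$ meets $X\cup F$, or a right tree at $j$ contains a class that is not clean.*

*Proof.* (a) Otherwise, let $z$ be the link between the two witnessing trees. By (S2) and its mirror image, $x(z)+y(z)>\frac32m(z)-2\beta>m(z)+\beta$. This contradicts (1).

(b) If a right root met $X$, then by (S2) so would all leaves of its tree. So all right roots avoid $X$. By (S1), a right tree whose classes are all clean is entirely dead.

At most $f$ right trees remain, and we claim that each has a dead leaf. Such a tree has a leaf avoiding $X$. By (S2), the ancestors $v_0,\dots,v_{r-1}$ of this leaf in the tree avoid $X$ too. Let $R_\rho$ consist of $v_\rho$ and the subtree rooted at its child off the path to this leaf. These $r=f+1$ sets are disjoint, so one of them is entirely clean. Its class $v_\rho$ is dead, and by (S1) so are its leaves. This proves the claim.

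By (W), there are $f+1$ left trees at $j$ all of whose links end at dead right leaves. These trees, taken with their links, are disjoint, so one of them is entirely clean. By (S1), its links are dead, then its leaves, and so on up to its root.

(c) Suppose the witnessing right tree is entirely clean and its class $h_j$ is dead. By (S1) its leaves are dead, a contradiction. ∎

*Proof of Proposition 3.* Start with $I_0=\{1,\dots,Z\}$. For $i<D$, put $I_{i+1}=I_i^-$ if $I_i$ is $X$-locked, and $I_{i+1}=I_i^+$ if it is $Y$-locked. If it is neither, stop and put $c=\max I_i^-$. If the descent reaches the singleton $I_D$, let $c$ be its element.

**Step 1: the sets meet at $h_c$.** We claim that $h_j$ resists $X$ for $1\le j<c$. Let $I_i$ be the last interval of the descent that contains $j$. Then $i<D$, $j\in I_i^-$, and $I_i$ is not $X$-locked. Write $P=P(h_j)$ and $Q=Q(h_j)$. By Lemma 2(b), a left root of weight $\varepsilon_i$ at $j$ avoids $X$, so
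$$m(P)-x(P)\ge\varepsilon_i-\beta.$$
A switch of level $l\le i$ has right roots at $j$ only if $j\in I_l^+$. In that case $l<i$ and $I_l$ is $Y$-locked, so those roots avoid $X$ by Lemma 2(a,b). Hence
$$x(Q)+x(b_{h_j})\le\beta+N\sum_{l>i}\varepsilon_l\le\beta+\varepsilon_i/2.$$
As in (3), and since $\varepsilon_i\ge10\beta$,
$$x(\Gamma_j)-\tfrac12m(\Gamma_j)\le x(Q)+x(b_{h_j})-\big(m(P)-x(P)\big)\le2\beta-\varepsilon_i/2\le-\beta.$$
This proves the claim. By the mirror argument, $h_j$ resists $Y$ for $c<j\le Z$. Lemma 1 and (R3) now show that $h_1,\dots,h_c$ meet $X$ and $h_c,\dots,h_Z$ meet $Y$. In particular, $h_c$ is mixed.

**Step 2: the descent does not stop early.** Suppose it stops at an interval $I_i$ that is not locked. By Lemma 2(b), some left root of this switch at $c$ avoids $X$. By the mirror image, all its left roots avoid $Y$. So a neighbor of $h_c$ avoids $X\cup Y$, contradicting (R2).

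**Step 3: counting Byzantine agents.** All of $I_0,\dots,I_{D-1}$ are therefore locked. Say that an agent is *located at $j$* if it belongs to $h_j$, to a tree attached to $h_j$, or to a bias of one of these classes. Each agent has at most one location. We claim that each of the $D$ disjoint intervals $J_i=I_i\setminus I_{i+1}$ contains a point within distance $1$ of the location of an agent of $F$.

Suppose $I_i$ is $X$-locked, the other case being the mirror image. Then $J_i=I_i^+$ lies to the right of $c$. By Lemma 2(c), there is $j\in J_i$ such that an agent of $F$ is located at $j$, or $h_j$ meets $X$. In the latter case $h_j$ is mixed by Step 1. By (R2), an agent of $F$ is then located at $j-1$, $j$ or $j+1$. This proves the claim.

One agent serves at most three of the intervals $J_i$. So $D\le3f$, a contradiction. ∎

### E. Proof of Theorems 1 and 2

We use the following theorem of Stiebitz [6]: *if $a,b:V\to\mathbb Z_{\ge0}$ satisfy $d_u\ge a(u)+b(u)+1$ for all $u$, then $V$ has a partition into nonempty sets $A,B$ such that each $u\in A$ has at least $a(u)$ neighbors in $A$ and each $u\in B$ has at least $b(u)$ neighbors in $B$.*

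Taking $a(u)=b(u)=\lfloor(d_u-1)/2\rfloor$ gives a partition in which every agent has excess at most $2$ with respect to its own part. We call it a *Stiebitz partition*.

*Proof of Theorem 1.* We apply Proposition 1 throughout, starting with existence.

- For $f\geq1$, the graph $H_f$ is $(0,f)$-tolerant by Proposition 3. It is then also $(0,0)$-tolerant.
- A $(1,1)$-split of $K_6$ would need $|X|+|F|\ge4$ and $|Y|+|F|\ge4$, which forces $|F|\ge2$. So $K_6$ is $(1,1)$-tolerant.
- A $(2,0)$-split of $K_5$ would need $|X|,|Y|\ge3$. So $K_5$ is $(2,0)$-tolerant.

For the converse, it suffices to exclude $(k,f)=(3,0)$, $(2,1)$ and $(1,2)$. We may assume $d_{min}\ge2f+k+1$. A Stiebitz partition gives a $(3,0)$-split. In the other two cases, Proposition 2 gives $k$-stable sets $C,C'$ with $|C\cap C'|\le f$. Each agent of a $k$-stable set has more than $(d_{min}-k)/2>f$ neighbors in it. So $C\setminus C'$ and $C'\setminus C$ are nonempty, and together with $F=C\cap C'$ they form a $(k,f)$-split. ∎

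*Proof of Theorem 2.* The graph $H_f$ proves the first statement. If all degrees are odd, then every excess is odd and $1$-stable sets are $0$-stable. The preceding paragraph then gives a $(0,2)$-split whenever $d_{min}\ge5$. This proves the last statement.

Now let $H$ be $(0,f)$-tolerant with $f\ge1$, so that $\delta=d_{min}\ge2f+1$. Both parts of a Stiebitz partition $(A,B)$ have more than $f$ agents. An agent of nonnegative excess has at least $\lceil\delta/2\rceil\ge2$ neighbors in the other part. Divide these into two sets, each of size at least $\delta/6$.

This produces at most $2n$ sets. A uniform sample, with replacement, of $\lceil(6n/\delta)\ln(2n)\rceil$ agents misses each of them with probability less than $1/(2n)$. So some set $F$ of at most this size meets them all. Adding $F$ to a part lowers each nonnegative excess by at least $4$, and raises none.

If $|F|\le f$, then $(A\setminus F,B\setminus F,F)$ is a $(0,f)$-split, which is impossible. Hence $f<(6n/\delta)\ln(2n)$. Since $\delta>2f$, we get $f^2<3n\ln(2n)$. ∎

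*Implications.* Tolerance to many equivocating agents rests entirely on ties, where the MCA averages two middle values. One external edge per agent can break these ties in the adversary's favor, and no choice of internal edges repairs this. In graph terms, any two $0$-stable sets of $H_f$ share more than $f$ vertices, whereas every graph has two $1$-stable sets sharing at most two.

## VI. Examples

**Example 1: One equivocating agent.** The nominal simulation of [1] uses $K_{123}$ as a $(2,20)$-community. Make one agent Byzantine, and start $61$ of the others at $1$ and $61$ at $0$. Give each legitimate agent two external neighbors holding its own value, as in Proposition 1, and let the Byzantine agent echo that value. Each then receives its own value from $60+1+2=63$ of its $124$ neighbors, and none ever moves.

**Example 2: Three external edges.** In the same clique with no faults, start $62$ agents at $1$ and $61$ at $0$. Give each three external neighbors holding its own value. Each receives its own value from at least $63$ of its $125$ neighbors, so agreement fails.

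**Example 3: More edges can hurt.** In $K_n$ with $n\ge5$, corrupt two or three agents so that the rest divide into equal halves. This is a $(0,3)$-split, and smaller cliques violate the degree bound. Adding all missing edges to $H_f$ therefore lowers the number of Byzantine agents it withstands from at least $f$ to at most two.

## VII. Conclusions

We determined all pairs $(k,f)$ for which some undirected community running the MCA is guaranteed to reach resilient consensus against $f$ equivocating members and $k$ worst-case external edges per member. An isolated community can be designed for any $f$. With one external edge per member the limit is one Byzantine agent, with two it is none, and with three the guarantee fails even without faults.

The growth rate for isolated communities remains open. Our graphs withstand $\Omega((\log n)^{1/3})$ Byzantine agents, while the upper bound is $O(\sqrt{n\log n})$. The construction is an existence result and is far too large for practical use.
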